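# How Slow Can the Critic Be? A Sharp Threshold for Critic-Actor in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-actor algorithms update the policy with step size $\alpha_t\asymp t^{-\nu}$ and the value estimate with a smaller step size $\beta_t\asymp t^{-\sigma}$. The finite-time analysis of Panda and Bhatnagar also requires $2\sigma<3\nu$, a condition absent from classical two-timescale theory. We ask how slowly the critic can move if it may be any process at all, including one that knows the MDP. At a nondegenerate optimum that is unstable for the actor when the critic is frozen, the answer is $\alpha_t^{3/2}\sqrt{\log t}$ per step, up to a constant factor. Every slower critic loses the optimum almost surely, and a model-free critic attains this speed. Thus $2\sigma<3\nu$ is the exact boundary of what any critic can do. On a two-state MDP with a softmax actor and no approximation error, the transition is all or nothing. If $2\sigma<3\nu$, a critic with steps at most $\beta_t$ leads the actor to the best policy. Otherwise every such critic earns the reward of the worst policy in the class. The temporal difference critic earns the worst reward on both sides of the threshold.

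## 1 Introduction

Actor-critic (AC) methods improve a policy using a value function that is learned alongside it. Their usual analysis lets the critic move faster than the actor, so that the actor sees an almost converged value estimate. The critic-actor (CA) algorithm of Bhatnagar, Borkar and Guin (2023) reverses this order. Panda and Bhatnagar (2025a) extend CA to average reward problems with function approximation. In their description, the fast actor settles at a local maximum of a perturbed objective determined by the current critic. The critic then follows a differential inclusion indexed by these maxima.

This description suggests that slowing the critic only makes the separation cleaner. Their bound on the critic error, however, contains the term $t^{2\sigma-3\nu}$, so the critic must not be too slow. We ask whether this restriction comes from the proof, from the temporal difference (TD) update, or from the problem.

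It comes from the problem. A maximum of the average reward can repel the actor when the critic is frozen, even at the exact value function. The critic must then keep correcting the actor's random fluctuations. We determine the least speed at which this can be done.

***Main Contributions:***

(*a*) We prove that no critic with steps $o(\alpha_t^{3/2}\sqrt{\log t})$ can hold the actor at such a point, and we bound the time to escape. The critic may have unlimited memory and know the model. The TD critic fails there for every $\sigma>\nu$ (Theorem 1).

(*b*) We give a model-free critic that converges when there is no approximation error, with steps $O(\alpha_t^{3/2}\sqrt{\log t})$ at a nondegenerate maximum. The lower bound is therefore sharp, including its logarithm (Theorem 2).

(*c*) We give a two-state MDP on which the best reward attainable by any critic jumps from the maximum over the policy class to the minimum, exactly at $2\sigma=3\nu$ (Theorem 3).

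**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. A box is a product of compact intervals. We write $\Gamma$ for projection onto the relevant box and $\hat\Gamma$ for projection onto its tangent cone at the current point. Constants $c,C>0$ are deterministic and may change between occurrences.

## 2 Related Work

Two-timescale stochastic approximation goes back to Borkar (1997). Wu et al. (2020) and Singh, Borkar and Moulines (2026) give rates for AC in the usual order. Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) treat a single timescale. For CA, Panda and Bhatnagar (2025b) reduce the separation between step sizes to a logarithmic factor. All of these analyses fix the critic's update rule. We know of no earlier lower bound on speed that applies to all critics.

Theorem 1 belongs to the study of nonconvergence to unstable points (Pemantle 1990; Brandière and Duflo 1996; Benaïm 1999), from which we take the use of a center-stable manifold. Brandière and Duflo allow a square-summable perturbation of the drift. A moving critic amounts, after a change of coordinates, to a perturbation of size $\beta_t/\alpha_t$. Square summability then means $\sigma>\nu+1/2$, which no pair of Robbins–Monro exponents satisfies. We tolerate perturbations up to a small multiple of $\sqrt{\alpha_t\log t}$, and this order cannot be improved.

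Related mechanisms are known in dynamics and control. Berglund and Gentz (2006) study the escape of diffusions from unstable slow manifolds. Durham and Moehlis (2008) use feedback to follow such manifolds, and Chatterjee et al. (2012) study noisy linear systems with bounded controls.

Our upper bounds use familiar ingredients. Theorem 2 combines an averaged copy of the critic, as in target-based AC (Barakat, Bianchi and Lehmann 2022), with a small-gain argument and an almost sure rate of the type proved by Pelletier (1998). The critic in Theorem 3(c) is a sliding-mode controller (Utkin 1977).

**Table 1: Comparison with related works.**

| Reference | Critic | Step sizes | Conclusion |
|---|---|---|---|
| Bhatnagar, Borkar and Guin (2023) | Tabular TD | $\beta_t=o(\alpha_t)$ | Near-optimal limit for a tabular actor (discounted) |
| Panda and Bhatnagar (2025a) | Linear TD | $2\sigma<3\nu$, among other conditions | Critic error bound (see Remark 3) |
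| This paper | Arbitrary | Steps $O(t^{-\sigma})$ | An unstable optimum can be held if and only if $2\sigma<3\nu$ |

## 3 The Framework and Algorithm

### 3.1 Markov Decision Process

The MDP has finitely many states and actions, transition kernel $P$ and reward $r(s,a)$. Policies $\pi_\theta$ are indexed by a box $\mathcal D\subset\mathbb R^d$. We write $\mu_\theta$ for the stationary distribution and $\mathbb E_\theta$ for expectation over a stationary transition $(s,a,s')$. The average reward is $L(\theta)=\mathbb E_\theta[r(s,a)]$, and $V^\theta$ is the differential value function. A point $\theta\in\mathcal D$ is *stationary* if $\hat\Gamma(\nabla L(\theta))=0$.

### 3.2 Function Approximation

The value estimate is $\phi(s)^\top v$, where $\|\phi(s)\|\le1$ and $v$ lies in a box $\mathcal C$. The actor's mean update is
$$
M(\theta,v)=\mathbb E_\theta\big[\big(r(s,a)-L(\theta)+(\phi(s')-\phi(s))^\top v\big)\nabla\log\pi_\theta(a|s)\big].
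$$
Replacing $L(\theta)$ inside the bracket by any other number leaves $M$ unchanged, because the score has conditional mean zero.

### 3.3 The Critic-Actor Algorithm with an Arbitrary Critic

Let $\alpha_t=c_\alpha(1+t)^{-\nu}$ and $\beta_t=c_\beta(1+t)^{-\sigma}$, with $0<\nu<\sigma\le1$ and $c_\alpha,c_\beta>0$. Let $K>0$.

> **Algorithm 1.** Start from arbitrary $s_0$, $L_0$, $\theta_0\in\mathcal D$ and $v_0\in\mathcal C$. For $t=0,1,\dots$:
>
> 1. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$, and set $r_t=r(s_t,a_t)$.
> 2. Set $\delta_t=r_t-L_t+(\phi(s_{t+1})-\phi(s_t))^\top v_t$ and $\xi_t=\nabla\log\pi_{\theta_t}(a_t|s_t)$.
> 3. Set $L_{t+1}=L_t+K\alpha_t(r_t-L_t)$ and $\theta_{t+1}=\Gamma(\theta_t+\alpha_t\delta_t\xi_t)$.
> 4. The critic chooses $v_{t+1}\in\mathcal C$.

A *critic* is any rule for step 4. It may use the history, the model and independent randomness, but not future samples. The *TD critic* is
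$$
v_{t+1}=\Gamma\big(v_t+\beta_t\delta_t\phi(s_t)\big).
$$
With this choice, Algorithm 1 is the algorithm of Panda and Bhatnagar (2025a), with the actor projected as in their asymptotic analysis.

We measure the speed of a critic by the random variable
$$
\mathrm{Sp}=\limsup_{t\to\infty}\frac{\|v_{t+1}-v_t\|}{b_t},\qquad b_t=\alpha_t^{3/2}\sqrt{\log t}.
$$
If $2\sigma\ge3\nu$, then $\beta_t=o(b_t)$. If $2\sigma<3\nu$, then $b_t=o(\beta_t)$.

## 4 Escape-Time Analysis

**Assumption 1.** On a neighborhood of $\mathcal D$, each $\pi_\theta(a|s)$ is positive and $C^\infty$ in $\theta$, and the state chain under $\pi_\theta$ is irreducible and aperiodic.

This holds for softmax policies on an ergodic MDP. Let
$$
\Sigma(\theta,v)=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{t<n}\delta_t\xi_t\Big)
$$
be the long-run covariance of the actor's update when $(\theta_t,v_t,L_t)$ is held at $(\theta,v,L(\theta))$.

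**Definition.** An interior point $(\bar\theta,\bar v)$ of $\mathcal D\times\mathcal C$ is *unstable* if $M(\bar\theta,\bar v)=0$, the matrix $\partial_\theta M(\bar\theta,\bar v)$ has an eigenvalue with positive real part, and $\Sigma(\bar\theta,\bar v)$ is positive definite.

**Theorem 1 (Escape of the actor).** *Under Assumption 1, let $(\bar\theta,\bar v)$ be unstable and let $0<\kappa<1-\nu$. There are an open neighborhood $U$ of $(\bar\theta,\bar v)$ and a constant $a>0$ such that the statement*
$$
\text{for every large }t,\quad(\theta_k,v_k)\notin U\ \text{ for some }k\in[t,\,t+t^{\nu+\kappa}]\tag{1}
$$
*holds*

*(a) almost surely for the TD critic;*

*(b) for every critic, almost surely on the event $\{\mathrm{Sp}<a\}$.*

*In particular, every critic satisfies $\mathrm{Sp}\ge a$ almost surely on the event $(\theta_t,v_t)\to(\bar\theta,\bar v)$.*

*Proof sketch.* Measure time by $\sum\alpha_t$. An unstable coordinate $u$ grows at a rate proportional to $u$ and receives noise of size $\sqrt{\alpha}$. A critic with steps $\beta$ pushes back at rate $O(\beta/\alpha)$, so it can only recover deviations of that order. Noise produces a larger deviation within time about $\exp(C\beta^2/\alpha^3)$. Since the elapsed time is a power of $t$, the critic needs $\beta^2/\alpha^3\gtrsim\log t$. The full proof is in Appendix A.1.

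Up to constant and logarithmic factors, $\beta_t^2/\alpha_t^3$ is the reciprocal of the term $t^{2\sigma-3\nu}$ in the bound of Panda and Bhatnagar.

**Remark 1.** Instability at a maximum comes from curvature of the policy class. For fixed $v$, let $e_\theta(s)=\mathbb E_\theta[r+(\phi(s')-\phi(s))^\top v\mid s]$. Then $L=\sum_s\mu_\theta e_\theta$ and $M=\sum_s\mu_\theta\nabla e_\theta$. If the critic is exact at $\theta$, then $e_\theta(s)$ does not depend on $s$, and differentiation gives
$$
\partial_\theta M+(\partial_\theta M)^\top=\nabla^2L+\sum_s\mu_\theta(s)\nabla^2e_\theta(s).
$$
This is a form of the policy Hessian decomposition (Furmston, Lever and Barber 2016). The last term vanishes for policies affine in $\theta$. For softmax policies it can outweigh $\nabla^2L$, as Section 6 shows.

## 5 Asymptotic Convergence Analysis

We now show that the speed in Theorem 1 is attainable. Let $\mathbf A_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$. The TD fixed point $v^*(\theta)$ solves $\mathbf A_\theta v+\mathbb E_\theta[(r-L(\theta))\phi(s)]=0$.

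**Assumption 2.** There is $\lambda>0$ with $y^\top\mathbf A_\theta y\le-\lambda\|y\|^2$ for all $y$ and all $\theta\in\mathcal D$. For each $\theta$, the point $v^*(\theta)$ is interior to $\mathcal C$, and $\phi(s)^\top v^*(\theta)-V^\theta(s)$ does not depend on $s$. The function $L$ has finitely many stationary points.

Thus there is no approximation error, and the policy gradient theorem gives $M(\theta,v^*(\theta))=\nabla L(\theta)$.

For a gain $\chi>0$, put $\chi_t=\min\{1,\chi\alpha_t\}$. The *smoothed critic* starts from any $\ell_0\in\mathbb R$ and $w_0\in\mathcal C$ and sets
$$
\begin{aligned}
\ell_{t+1}&=\ell_t+\chi_t(r_t-\ell_t),\\
w_{t+1}&=\Gamma\big(w_t+\chi_t\big[r_t-\ell_t+(\phi(s_{t+1})-\phi(s_t))^\top w_t\big]\phi(s_t)\big),\\
v_{t+1}&=v_t+\chi_t(w_t-v_t).
\end{aligned}
$$

**Theorem 2 (A critic of minimal speed).** *Under Assumptions 1 and 2, let $\chi$ be sufficiently large. With the smoothed critic, $(\theta_t,v_t)$ converges almost surely to $(\theta_\infty,v^*(\theta_\infty))$ for a stationary point $\theta_\infty$. There is a constant $C$ such that $\mathrm{Sp}\le C$ almost surely on the event that $\theta_\infty$ is interior and $\nabla^2L(\theta_\infty)$ is negative definite.*

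*Proof.* See Appendix A.2.

**Corollary (The threshold).** *Under Assumptions 1 and 2, suppose that the only stationary point of $L$ is an interior maximum $\theta^*$ with negative definite Hessian, and that $(\theta^*,v^*(\theta^*))$ is unstable. Consider critics whose steps are almost surely $O(t^{-\sigma})$.*

- *If $2\sigma<3\nu$, one of them is model-free and gives convergence to $(\theta^*,v^*(\theta^*))$ with probability one.*
- *If $2\sigma\ge3\nu$, each of them gives this convergence with probability zero.*

*Proof.* In the first case $b_t=o(t^{-\sigma})$ and Theorem 2 applies. In the second case $\mathrm{Sp}=0$ and Theorem 1 applies. ∎

**Remark 2.** Speed refers to the estimate $v_t$ that the actor sees. The smoothed critic has fast internal variables, and its bound is asymptotic. Theorem 1 permits both features. In the next section, the bound $\beta_t$ is enforced from the first step.

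## 6 A Two-State Example

The states are $s=\pm1$ and the actions are pairs $(a_1,a_2)\in\{\pm1\}^2$. Set
$$
s'=a_1,\qquad r=2a_1a_2-3sa_1,\qquad\pi_\theta(a_1,a_2|s)\propto e^{\theta(a_1+a_2)},\qquad\phi(s)=s,
$$
with $\mathcal D=[-1,1]$ and $\mathcal C=[-3,3]$. Write $x=\tanh\theta$ and $\omega=\tanh1$.

In stationarity, $s,a_1,a_2$ are independent with mean $x$. In the notation of Remark 1, $e_\theta(s)=2x^2-3sx+v(x-s)$. It follows that
$$
L(\theta)=-x^2,\qquad M(\theta,v)=(1-x^2)(x+v),\qquad\mathbf A_\theta=-(1-x^2),\qquad v^*(\theta)=-3x.\tag{2}
$$
Also $V^\theta(s)=-3xs+3x^2$, so Assumptions 1 and 2 hold. The best policy in the class is $\theta=0$, with reward $0$, and it is the only stationary point. The worst policies are $\theta=\pm1$, with reward $-\omega^2$.

With the critic frozen, the actor climbs the perturbed objective $\frac12(x+v)^2$. For every $v$, all local maxima of this function are worst policies. The endpoint $\theta=1$ is a local maximum when $v>-\omega$, and $\theta=-1$ is one when $v<\omega$.

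At $\theta=1$, the mean TD update drives $v$ toward $-3\omega$, so this local maximum disappears before the critic arrives. The same happens at $\theta=-1$. The differential inclusion indexed by local maxima therefore has a hysteresis loop and no rest point.

**Theorem 3 (Best or worst).** *In this example, consider the event that*
$$
\lim_{T\to\infty}\frac1T\sum_{t<T}r_t=\min_{\mathcal D}L
\quad\text{and}\quad
\liminf_{T\to\infty}\frac1T\sum_{t<T}|v_t-v^*(\theta_t)|^2\ge4\omega^2.\tag{3}
$$
*The following hold from every initial condition.*

*(a) For the TD critic, (3) holds almost surely, for all $0<\nu<\sigma\le1$.*

*(b) For every critic, (3) holds almost surely on $\{\mathrm{Sp}=0\}$. If $2\sigma\ge3\nu$, this covers every critic with steps $O(\beta_t)$.*

*(c) If $2\sigma<3\nu$, the critic*
$$
v_{t+1}=\Gamma\Big(v_t-\beta_t\operatorname{sgn}\Big[v_t+\Big(1+\frac{\beta_t}{2\alpha_t}\Big)\tanh\theta_t\Big]\Big),\qquad\operatorname{sgn}0=1,
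$$
*gives $(\theta_t,v_t)\to(0,v^*(0))$ and $\frac1T\sum_{t<T}r_t\to\max_{\mathcal D}L$ almost surely.*

*Proof.* See Appendix A.3.

The critic in (c) uses the model. Its steps are $o(\alpha_t)$, yet the actor converges to a strict *minimum* of the limiting perturbed objective. So the condition $\beta_t=o(\alpha_t)$ alone does not place a fast actor at a local maximum.

**Remark 3.** The finite-time theorems of Panda and Bhatnagar (2025a) concern an unprojected actor. They also assume a Lipschitz bound that compares scores at different state-action pairs, which softmax policies do not satisfy (Panda and Bhatnagar 2025b). The example lies outside those hypotheses. Part (a) shows that the critic error need not vanish for a projected softmax actor, even at their suggested exponents $\nu=0.5$ and $\sigma=0.51$.

## 7 Future Work

The constants in Theorems 1 and 2 are not matched. It would also be useful to know when a model-free critic can succeed with probability one while obeying the bound $\beta_t$ from the first step. Finally, multi-step returns change $\partial_\theta M$, and one may ask how long they must be to remove the instability.

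## A Appendix

We prove Theorems 1, 2 and 3 in turn. Write $O_t=(s_t,a_t,s_{t+1})$ and $\tau(t,k)=\sum_{j=t}^{k-1}\alpha_j$. The filtration $\mathcal F_t$ contains everything determined before $a_t$ is drawn. The sequences $L_t$, $\delta_t$ and $\xi_t$ are bounded by constants.

### A.1 Escape-Time Analysis

**Stopping the critic.** Suppose we want an almost sure statement on the event that the critic's steps eventually obey a deterministic bound. We may assume that they obey it surely from some time $t_0$ on. Indeed, freeze the critic just before its first violation after $t_0$. The two runs agree when there is no violation, and we take a union over $t_0$.

**Markov noise.** Let $Z_t$ be a bounded adapted sequence that has $\theta_t$ among its coordinates and increments $O(\alpha_t)$. Let $H(Z,O)$ be Lipschitz in $Z$, and put $\bar H(Z)=\mathbb E_\theta H(Z,O)$. By Assumption 1, the Poisson equation has a solution $\hat H(Z,s)$ that is Lipschitz in $Z$. That is,
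$$
\zeta(Z,O)=H(Z,O)-\bar H(Z)+\hat H(Z,s')-\hat H(Z,s)
$$
has mean zero given $s$. With $\zeta_{t+1}=\zeta(Z_t,O_t)$ and $q_t=\alpha_t\hat H(Z_t,s_t)$, we obtain
$$
\alpha_tH(Z_t,O_t)=\alpha_t\bar H(Z_t)+\alpha_t\zeta_{t+1}+q_t-q_{t+1}+O(\alpha_t^2).\tag{4}
$$
Here we used $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$. For frozen $Z$, the stationary covariance of $\zeta$ is the long-run covariance of $H$.

**Lemma 1 (Tracking).** *Suppose that $Z_t$ lies in a box and, for large $t$,*
$$
Z_{t+1}=\Gamma\big(Z_t+\alpha_tH(Z_t,O_t)+\rho_{t+1}\big),\qquad\|\rho_{t+1}\|\le\alpha_t\epsilon_t,
$$
*with $\epsilon_t$ deterministic and nonincreasing. Let $\Psi$ be the semiflow of $\dot Z=\hat\Gamma(\bar H(Z))$. For each $T$ there is $C$ such that, almost surely, for all large $t$ and all $k\ge t$ with $\tau(t,k)\le T$,*

*(a) $\big\|\sum_{j=t}^{k-1}\alpha_j\big(H(Z_j,O_j)-\bar H(Z_j)\big)\big\|\le C\sqrt{\alpha_t\log t}$;*

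*(b) $\|Z_k-\Psi_{\tau(t,k)}(Z_t)\|\le C\big(\sqrt{\alpha_t\log t}+\epsilon_t\big)$.*

*Proof.* On such a window, $\sum\alpha_j^2\le T\alpha_t$. By (4), the sum in (a) is $\sum\alpha_j\zeta_{j+1}+O(\alpha_t)$. For large $C$, the maximal Azuma inequality bounds the probability that (a) fails at $t$ by $O(t^{-2})$. Borel–Cantelli gives (a).

The projected recursion and the projected ODE are images of their unprojected increments under the Skorokhod map of the box. This map acts coordinatewise and is Lipschitz in the supremum norm (Kruk et al. 2007). Part (a) and Gronwall's inequality give (b). ∎

For a critic with steps at most $\alpha_t\epsilon_t$, where $\epsilon_t\to0$, we apply the lemma to $(\theta_t,L_t,v_t)$ and put the critic's step into $\rho_{t+1}$. We call the resulting semiflow, in which $\dot v=0$, the *frozen flow*.

**Lemma 2 (Escape against a bounded control).** *For each $c\in(0,1]$ and $m\ge1$ there is $C_0$ with the following property. Let $B\ge1$ and $0<\alpha\le e^{-2C_0B^2}$. Let $(u_j)$ be adapted in $\mathbb R^m$, and let $J$ be a stopping time. Suppose that on $\{j<J\}$ we have $\|u_j\|\le1$ and*
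$$
u_{j+1}=u_j+\alpha R_ju_j+\alpha\zeta_{j+1}+\rho_{j+1},
$$
*where*

- *$R_j$ is adapted, $\|R_j\|\le1/c$, and $z^\top R_jz\ge c\|z\|^2$ for all $z$;*
- *$\zeta_{j+1}$ has conditional mean zero, norm at most $1/c$, and conditional covariance $\Sigma_j\succeq cI$;*
- *$\|\rho_{j+1}\|\le B\alpha^{3/2}$.*

*Then $\mathbb EJ\le e^{C_0B^2}\alpha^{-1}\log(1/\alpha)$.*

*Proof.* Put $z_j=u_j/\sqrt\alpha$. Before $J$, its increment is
$$
\sqrt\alpha\,\zeta_{j+1}+\alpha(R_jz_j+\rho'_{j+1}),\qquad\|\rho'_{j+1}\|\le B,
$$
which has norm at most $C\sqrt\alpha$.

Let $y_0=(c/4B)^2$ and $Y=4B^2/c^3$. Define a continuous function $\psi$ by
$$
\psi(y)=\frac{B}{c\sqrt{\max(y,y_0)}}\ \text{ on }[0,Y],\qquad\psi(y)=-\frac1y\ \text{ on }[2Y,\infty),
$$
and by affine interpolation on $[Y,2Y]$. Set
$$
G(y)=\int_0^y\psi,\qquad f(z)=\int_0^{\|z\|^2}e^{G(y)}\,dy.
$$
With $y=\|z\|^2$, we have $\nabla f=2e^{G(y)}z$ and $\nabla^2f=2e^{G(y)}(I+2\psi(y)zz^\top)$.

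Now $G\le3B\sqrt Y/c\le CB^2$, and $e^{G(y)}$ is a multiple of $1/y$ for $y\ge2Y$. The size and Lipschitz constant of $\psi$ are polynomial in $B$. Hence
$$
0\le f(z)\le e^{CB^2}\log(2+\|z\|),\qquad\|\nabla^2f(z)\|\le\frac{e^{CB^2}}{1+\|z\|^2},
$$
and $\nabla^2f$ is Lipschitz with constant $e^{CB^2}$. Taylor's formula gives, with $y=\|z_j\|^2$,
$$
\mathbb E[f(z_{j+1})-f(z_j)\mid\mathcal F_j]\ge\alpha e^{G(y)}\Big[2cy-2B\sqrt y+c+2\psi(y)z_j^\top\Sigma_jz_j\Big]-e^{CB^2}\alpha^{3/2}.
$$
We bound the first term in three ranges.

- If $y\le y_0$, then $2B\sqrt y\le c/2$, $\psi\ge0$ and $G\ge0$.
- If $y_0\le y\le Y$, then $2\psi(y)z_j^\top\Sigma_jz_j\ge2B\sqrt y$ and $G\ge0$.
- If $y\ge Y$, then $2B\sqrt y\le cy$. Also $\psi(y)\ge-1/y$, so the last term in the bracket is at least $-2/c^2\ge-cy/2$. The bracket is thus at least $cy/2$, while $e^{G(y)}\ge Y/y\ge1/y$.

In each range the first term is at least $c\alpha/2$. For large $C_0$, the remainder is at most $c\alpha/4$. Optional stopping now gives
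$$
\frac{c\alpha}{4}\,\mathbb EJ\le\sup_{\|z\|\le2/\sqrt\alpha}f(z),
$$
which proves the lemma. ∎

#### Proof of Theorem 1

In case (b), we may assume that $\|v_{t+1}-v_t\|\le ab_t$ surely for large $t$. The constant $a$ is chosen in Step 4.

*Step 1: an autonomous system.* Put $\iota_t=1/((1+t)\alpha_t)$. Let $\epsilon_t=\beta_t/\alpha_t$ in case (a) and $\epsilon_t=0$ in case (b). Both $\iota_t$ and $\epsilon_t$ tend to zero. Let $Z_t=(\theta_t,L_t,v_t,\epsilon_t,\iota_t)$, and define the smooth field
$$
F(\theta,\ell,v,\epsilon,\iota)=\big(M(\theta,v),\ K(L(\theta)-\ell),\ \epsilon\,g(\theta,\ell,v),\ -(\sigma-\nu)\epsilon\iota,\ -(1-\nu)\iota^2\big),
$$
where $g=\mathbb E_\theta[(r-\ell+(\phi(s')-\phi(s))^\top v)\phi(s)]$. It vanishes at $\bar Z=(\bar\theta,L(\bar\theta),\bar v,0,0)$.

Near $\bar Z$ and for large $t$, the projections are inactive. By (4), the corrected iterate $\tilde Z_t=Z_t+q_t$ then satisfies
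$$
\tilde Z_{t+1}=\tilde Z_t+\alpha_tF(\tilde Z_t)+\alpha_t\zeta_{t+1}+\rho_{t+1},\qquad\|\rho_{t+1}\|\le C\alpha_t^2+ab_t.\tag{5}
$$

*Step 2: an unstable coordinate.* Write $Z-\bar Z=(z_+,z_0)$, where $z_+\in\mathbb R^m$ corresponds to the eigenvalues of $DF(\bar Z)$ with positive real part and $z_0$ to the others. The center-stable manifold theorem (Kelley 1967) gives a $C^2$ map $\varphi$, with $\varphi(0)=0$ and $D\varphi(0)=0$, such that $F$ is tangent to the graph $z_+=\varphi(z_0)$ near $\bar Z$.

Let $u(Z)=z_+-\varphi(z_0)$. The $C^1$ function $Du\,F$ vanishes where $u=0$. Integrating its derivative in the $z_+$ direction gives
$$
Du(Z)F(Z)=R(Z)u(Z),
$$
where $R$ is continuous and $R(\bar Z)$ is the unstable block of $DF(\bar Z)$. By Lyapunov's theorem, we can choose the basis for $z_+$ so that $z^\top R(Z)z\ge c\|z\|^2$ near $\bar Z$.

*Step 3: the noise reaches this coordinate.* The $(\theta,\ell)$-subspace is invariant under $DF(\bar Z)$, and the induced map on the quotient is nilpotent. So this subspace contains the unstable subspace. The eigenvalues on it are those of $\partial_\theta M$ together with $-K$, and therefore $m\ge1$. The $\ell$-axis is an eigendirection for $-K$. It follows that $\partial_\ell u(\bar Z)=0$ and that $Q=\partial_\theta u(\bar Z)$ has rank $m$.

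At $\bar Z$, the noise has only $\theta$- and $\ell$-components. Thus $Du(\bar Z)\zeta(\bar Z,O)$ has stationary covariance $Q\,\Sigma(\bar\theta,\bar v)\,Q^\top\succ0$. By ergodicity there is $n$ such that the sum of $n$ consecutive such terms has positive definite covariance from every initial state.

The law of $n$ transitions and the noise terms depend continuously on the parameters, which move by $O(\alpha_k)$ in $n$ steps. Hence there is a neighborhood $W$ of $\bar Z$ such that, for large $k$ with $Z_k\in W$,
$$
Du(\tilde Z_k)\sum_{i=1}^n\zeta_{k+i}
$$
has conditional covariance at least $cI$. Shrink $W$ so that Steps 1 and 2 apply, with $\|u\|\le1$, on a neighborhood of its closure.

*Step 4: escape from $W$.* Let $t$ be large, $k\in[t,2t]$ and $Z_k\in W$. From (5), Taylor's formula and $\alpha_t^2=o(b_t)$,
$$
u(\tilde Z_{k+n})=u(\tilde Z_k)+n\alpha_kR(\tilde Z_k)u(\tilde Z_k)+\alpha_kDu(\tilde Z_k)\sum_{i=1}^n\zeta_{k+i}+\rho,
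$$
where $\|\rho\|\le C_1ab_t$ and $C_1$ does not depend on $a$.

Since $\alpha_k/\alpha_t\in[1/2,1]$, Lemma 2 applies to the process observed every $n$ steps, with $\alpha=\alpha_t$ and $B=C_1a\sqrt{\log t}$. We stop when it leaves $W$ or passes time $2t$. Choose $a$ so that
$$
C_0C_1^2a^2\le\min(\kappa,\nu)/3.
$$
The lemma's conditions on $\alpha$ and $B$ then hold for large $t$. From any starting time in $[t,2t]$, the conditional expected number of steps until stopping is $O(t^{\nu+\kappa/3}\log t)$.

By Markov's inequality, each stretch of $t^{\nu+\kappa/2}$ steps in $[t,t+t^{\nu+\kappa}/2]$ contains a visit outside $W$ with conditional probability at least $1/2$. So the probability of staying in $W$ throughout this interval is at most $2^{-t^{\kappa/2}/3}$. By Borel–Cantelli, this happens for only finitely many $t$.

*Step 5: removing the auxiliary coordinates.* Apply Lemma 1(b) to the frozen flow, in which $\dot\ell=K(L(\theta)-\ell)$. If $(\theta_j,v_j)\in U$ for $t\le j\le k$ and $\tau(t,k)\ge T$, then
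$$
|L_k-L(\bar\theta)|\le Ce^{-KT}+C\operatorname{diam}U+o(1).
$$
Take $T$ large and $U$ small. Staying in $U$ throughout $[t,t+t^{\nu+\kappa}]$ then forces $Z_k\in W$ on all but the first $O(t^\nu)$ steps. Step 4 excludes this for large $t$, which proves (1). ∎

### A.2 Asymptotic Analysis

#### Proof of Theorem 2

Apply Lemma 1 with $\epsilon_t=0$. The coordinate $L_t$ does not affect the mean update of the others, so it suffices to study $Z=(\theta,\ell,w,v)$. Let $e=(e_1,e_2,e_3)$, where
$$
e_1=\ell-L(\theta),\qquad e_2=w-v^*(\theta),\qquad e_3=v-v^*(\theta).
$$
The limiting system is
$$
\dot\theta=\hat\Gamma(M(\theta,v)),\qquad\dot\ell=-\chi e_1,\qquad\dot w=\chi\hat\Gamma(\mathbf A_\theta e_2-e_1\mathbb E_\theta\phi),\qquad\dot v=\chi(e_2-e_3).
$$

*A Lyapunov function.* Since $v^*(\theta)\in\mathcal C$, the projection can only decrease $e_2^\top\dot w$. Up to terms $O(\|e\|\|\dot\theta\|)$ whose constants do not depend on $\chi$,
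$$
\tfrac{d}{dt}e_1^2=-2\chi e_1^2,\qquad\tfrac d{dt}\|e_2\|^2\le\chi\big(e_1^2/\lambda-\lambda\|e_2\|^2\big),\qquad\tfrac d{dt}\|e_3\|^2\le\chi\big(\|e_2\|^2-\|e_3\|^2\big).
$$
Also $M=\nabla L+O(\|e_3\|)$ and $M^\top\dot\theta=\|\dot\theta\|^2$. Define
$$
\mathcal V=-L(\theta)+\Big(\frac12+\frac1{\lambda^2}\Big)e_1^2+\frac2\lambda\|e_2\|^2+\|e_3\|^2.
$$
For large $\chi$,
$$
\dot{\mathcal V}\le-\|\dot\theta\|^2-\chi\|e\|^2+C\|e\|\|\dot\theta\|\le-\tfrac12\big(\|\dot\theta\|^2+\|e\|^2\big).\tag{6}
$$
Thus $\mathcal V(\Psi_1Z)<\mathcal V(Z)$ outside the finite set $\Lambda$ of points with $e=0$ and $\theta$ stationary.

*Convergence.* Choose times $t_j$ with $\tau(t_j,t_{j+1})\to1$, and write $Z^j=Z_{t_j}$. By Lemma 1(b), $Z^{j+1}-\Psi_1Z^j\to0$.

Suppose that $\mathcal V(Z^j)\le y<\mathcal V(Z^{j+1})$ for infinitely many $j$. A limit point $Z$ of these $Z^j$ satisfies $\mathcal V(\Psi_1Z)=\mathcal V(Z)=y$, so $y\in\mathcal V(\Lambda)$. Only finitely many levels can therefore be crossed upward infinitely often, and $\mathcal V(Z^j)$ converges.

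Every limit point of $Z^j$ now satisfies $\mathcal V(\Psi_1Z)=\mathcal V(Z)$ and so lies in $\Lambda$. As $\Lambda$ is a finite set of fixed points of $\Psi$, the sequence $Z^j$ converges to one of them, say $Z^*$. Lemma 1(b) gives $Z_t\to Z^*$.

*Speed.* Suppose that $\theta_\infty$ is interior and has negative definite Hessian. Near $Z^*$, the difference $\mathcal V(Z)-\mathcal V(Z^*)$ is comparable to $\|Z-Z^*\|^2$, and $\|\dot\theta\|\ge c\|\theta-\theta_\infty\|-C\|e\|$. By (6), $Z^*$ is locally exponentially stable.

Choose $T$ so that $\Psi_\tau$ at least halves the distance to $Z^*$ for nearby points whenever $\tau\in[T,T+1]$. For large $k$, pick $t$ with $\tau(t,k)\in[T,T+1]$. Then $t/k\to1$, and Lemma 1(b) gives
$$
\|Z_k-Z^*\|\le\tfrac12\|Z_t-Z^*\|+C\sqrt{\alpha_t\log t}.
$$
Consequently $X_k=\|Z_k-Z^*\|/\sqrt{\alpha_k\log k}$ satisfies $X_k\le\frac23X_t+2C$. Iterating gives $\limsup X_k\le6C$. Finally, $\|v_{t+1}-v_t\|=\chi\alpha_t\|w_t-v_t\|$ for large $t$, so $\mathrm{Sp}$ is bounded by a constant. ∎

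### A.3 The Two-State Example

**Lemma 3.** *Every point $(\theta,-\tanh\theta)$ with $|\theta|<1$ is unstable.*

*Proof.* By (2), $M=0$ and $\partial_\theta M=(1-x^2)^2>0$ at such a point. The martingale term $\zeta$ differs from $\delta\xi$ by a function of $(s,a_1)$. Since $\xi=a_1+a_2-2x$, the coefficient of $a_2$ in $\zeta$ is
$$
2-L(\theta)-vs+(v-4x)a_1-3sa_1.
$$
This is not identically zero on $\{\pm1\}^2$, because its $sa_1$ coefficient is nonzero. Hence $\Sigma=\mathbb E_\theta\zeta^2>0$. ∎

For any critic, $\mathbb E[r_t|\mathcal F_t]=2x_t^2-3s_tx_t$, $\mathbb E[s_t|\mathcal F_{t-1}]=x_{t-1}$ and $x_t-x_{t-1}\to0$. The strong law for bounded martingale differences gives
$$
\frac1T\sum_{t<T}\big(r_t-L(\theta_t)\big)\to0\quad\text{almost surely.}\tag{7}
$$

#### Proof of Theorem 3(a) and (b)

In both cases we may assume that $|v_{t+1}-v_t|\le\alpha_tt^{-3\kappa}$ for large $t$, for some $0<\kappa<(1-\nu)/2$. Cover the curve in Lemma 3 by countably many of the neighborhoods from Theorem 1. Fix a sample path on which (1) holds for all of them and Lemma 1 holds for every integer $T$.

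Fix $\eta\in(0,1)$ and let $I_t=[t,t+t^{\nu+2\kappa}]$. We claim that, for large $t$,
$$
\#\{k\in I_t:|\theta_k|<1-\eta\}\le2t^{\nu+\kappa}.\tag{8}
$$
The critic varies by $O(t^{-\kappa})$ on $I_t$. By compactness, it suffices to prove (8) along a subsequence on which $v_t\to\bar v$.

Suppose that $y\in(-1,1)$ and $\tanh y+\bar v>0$. For every $v$ near $\bar v$, the frozen flow carries $[y,1]$ to the point $1$ within a fixed time and keeps it there. Applying Lemma 1(b) on successive windows gives the following fact: once $\theta_k\ge y$ in $I_t$, the actor enters $[1-\eta,1]$ within $O(t^\nu)$ steps and stays there for the rest of $I_t$. The symmetric fact holds when $\theta_k\le y$ and $\tanh y+\bar v<0$.

There are three cases.

- If $|\bar v|<\omega$, let $\tanh\bar\theta=-\bar v$. By (1), the actor is at least a fixed distance from $\bar\theta$ at some time within the first $t^{\nu+\kappa}$ steps. One of the two facts then applies.
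- If $\bar v\ge\omega$, use $y=-1+\eta$ at the first time in $I_t$ at which $|\theta_k|<1-\eta$.
- If $\bar v\le-\omega$, argue symmetrically.

This proves (8). Tile the time axis by intervals $I_t$, whose lengths are $o(t)$. The times with $|\theta_k|<1-\eta$ then have density zero. As $\eta$ is arbitrary, (7) gives the first part of (3).

For the second part, suppose that $k$ is large and $\theta_k\ge1-\eta$. Then $v_k\ge-\omega-\eta$. Otherwise the frozen field would have been uniformly negative on $\mathcal D$ during a long preceding window, and Lemma 1(b) would put $\theta_k$ near $-1$. Therefore
$$
v_k-v^*(\theta_k)\ge3\tanh(1-\eta)-\omega-\eta.
$$
The case $\theta_k\le-1+\eta$ is symmetric. The right side tends to $2\omega$ as $\eta\to0$, which proves (3). ∎

#### Proof of Theorem 3(c)

Put $\epsilon_t=\beta_t/\alpha_t$ and $y_t=v_t+(1+\epsilon_t/2)x_t$. Since $2\sigma<3\nu$, we have $\sqrt{\alpha_t\log t}=o(\epsilon_t)$. By Lemma 1(a), all partial sums of the actor's noise on a window with $\tau(t,k)\le2$ are $o(\epsilon_t)$, uniformly. On such a window, $\epsilon_k/\epsilon_t\to1$.

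*Step 1: $y_t$ changes sign infinitely often.* For large $t$, the inequality $y_t\ge0$ implies $v_t>-1$, and $y_t<0$ implies $v_t<1$. So the critic's projection is inactive. Since $\sum\beta_t=\infty$, the sign cannot be eventually constant. Just after a sign change, $|y_t|\le|y_t-y_{t-1}|=O(\alpha_t)=o(\epsilon_t)$.

*Step 2: $y_t=o(\epsilon_t)$.* Suppose that the sign has just become positive at a large time $t$. Assume that $0\le y_j\le\epsilon_j/4$ for $t\le j<k$ and that $\tau=\tau(t,k)\le2$. By (2),
$$
|M(\theta_j,v_j)|\le|x_j+v_j|\le|y_j|+\epsilon_j/2\le3\epsilon_j/4.
$$
For a recursion projected onto an interval, $|\theta_k-\theta_t|$ is at most the largest absolute sum of consecutive unprojected increments. To see this when $\theta_k>\theta_t$, start the sum at the last $i<k$ with $\theta_i\le\theta_t$. The other case is symmetric. Hence
$$
|x_k-x_t|\le\tfrac34\epsilon_t\tau+o(\epsilon_t),\qquad v_k-v_t=-\epsilon_t\tau+o(\epsilon_t),
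$$
and so
$$
y_k\le-\tfrac14\epsilon_t\tau+o(\epsilon_t).
$$
By induction, the bound $y_j\le\epsilon_j/4$ persists until the next sign change. That change occurs by the time $\tau$ reaches $1$, and $y_j=o(\epsilon_t)$ in between. Negative excursions are symmetric.

*Step 3: convergence.* By (2) and Step 2,
$$
M(\theta_t,v_t)=(1-x_t^2)\big(y_t-\tfrac12\epsilon_tx_t\big)=\epsilon_t\big(\tfrac14L'(\theta_t)+o(1)\big).
$$
On a window starting at $t$, the unprojected path is therefore within $o(\epsilon_t)$ of $\theta_t+\frac14\tau\epsilon_tL'(\theta_t)$. This straight path stays in $\mathcal D$. By the Lipschitz property of the Skorokhod map, the same approximation holds for the projected path.

Let $k$ be the first time with $\tau(t,k)\ge1$. Since $\theta L'(\theta)\le-c\theta^2$ on $\mathcal D$,
$$
|\theta_k|\le(1-c\epsilon_t)|\theta_t|+o(\epsilon_t).
$$
The sum of $\epsilon_t$ over consecutive windows diverges, because $\sum\beta_t=\infty$. Thus $\theta_t\to0$, and Step 2 gives $v_t\to0=v^*(0)$. The statement about rewards follows from (7). ∎
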